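# Lie Brackets and Competitive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which driftless nonlinear systems can follow adversarial strongly convex costs with a constant competitive ratio. The answer depends on the degree of nonholonomy $r$, which is the length of the Lie brackets needed for controllability. A constant ratio is possible if and only if the input directions have constant rank and $r\le2$. For constant rank and $r\ge3$, the optimal ratio over $T$ rounds is $T^{1-2/r}$ up to logarithmic factors, even if the controller sees $T/2$ rounds ahead. Thus a unicycle has a constant-competitive controller, although its linearization at rest is not stabilizable, while the optimal ratio for a car is $\tilde\Theta(T^{1/3})$.

## 1 Introduction

This paper studies competitive control of *nonholonomic* systems $\dot x=\sum_iu_ig_i(x)$. These are the standard models of wheeled robots, and the basic examples of nonlinear systems that are controllable although their linearizations at rest are not. In each round the controller pays a strongly convex hitting cost and the energy of its input. Its total cost is compared with that of the best input in hindsight.

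Shi, Lin, Chung, Yue and Wierman [1] showed that underactuation does not prevent a constant competitive ratio in linear systems. They asked how broad the class of control problems with this property is. Later work found optimal ratios for linear-quadratic control [5, 6] and treated time-varying linear systems with predictions [7]. The guarantees we know for nonlinear dynamics still rest on linear structure. They assume a Lipschitz nonlinearity in the actuated coordinates [4], perturbation bounds derived from a controllable linearization [8], or an exact linear embedding [10]. They do not say what happens when controllability itself comes from the nonlinearity.

**Main contributions.** We answer the question of [1] for driftless systems, under a periodicity assumption that plays the role of compactness.

First, we classify the systems that admit a constant competitive ratio: they are exactly those with constant rank and $r\le2$. For all others, a constant ratio is impossible even with randomization, any fixed prediction window, and an additive term $o(T)$.

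Second, we show that for every system the optimal ratio equals, up to a factor $\log^3T$, an offline quantity that compares just two trajectories.

Third, we evaluate this quantity for every system of constant rank and obtain the rate $\tilde\Theta(T^{1-2/r})$.

Finally, we give an explicit algorithm for the protocol of [1] in which the minimizer is revealed after the action. We also show that input disturbances, which are harmless in [1], force a ratio $\Omega(T)$ whenever $r\ge2$.

## 2 Background and model

We first recall the models in which competitive algorithms are known, and then state ours. Throughout, $|\cdot|$ is the Euclidean norm.

### 2.1 Online optimization with switching costs and memory

In Smoothed Online Convex Optimization (SOCO), the learner pays $f_t(x_t)+\frac12|x_t-x_{t-1}|^2$. This corresponds to a fully actuated system, and strongly convex costs admit a constant ratio [2, 3]. The structured memory model of [1] has switching cost $\frac12|x_t-\sum_{i=1}^pC_ix_{t-i}|^2$, and [4] replaces the sum by a Lipschitz function. General switching costs are treated in [9], provided the hitting cost dominates the cost of moving to its minimizer. That condition fails in our setting. When the switching cost is a norm on $\mathbb R^n$, all convex costs admit the ratio $n+1$ [11]; see also [12].

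The literature on nonholonomic systems has studied obstructions to stabilization [14], tracking within a fixed tolerance [15], and the offline cost of approximating an infeasible path [16]. These results do not compare an online controller with the offline optimum.

### 2.2 Online optimization with a nonholonomic switching cost

Let $G=(g_1,\dots,g_d)$ be smooth vector fields on $\mathbb R^n$, and consider
$$\dot x=G(x)u.\tag{1}$$
We assume that $G$ is periodic with respect to a full-rank lattice, which makes local estimates uniform. This holds for wheeled vehicles, whose equations are independent of position and periodic in the angles.

For a word $I=i_1\cdots i_j$, write $g_I=[g_{i_1},[\dots,g_{i_j}]]$ and $|I|=j$. Let $\Delta^j(x)=\operatorname{span}\{g_I(x):|I|\le j\}$. We assume Chow's controllability condition: the brackets span $\mathbb R^n$ at every point.

The *degree of nonholonomy* is the least $r$ with $\Delta^r(x)=\mathbb R^n$ for all $x$. If $r=1$, the problem is SOCO up to constant factors, so **we assume $r\ge2$**. The system has *constant rank* if $\dim\Delta^1(x)$ does not depend on $x$. The dimensions of the other $\Delta^j(x)$ may vary.

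Let $D(x,y)$ be the least $L^2$ norm of an input that steers $x$ to $y$ in unit time. This is the Carnot–Carathéodory distance. An oblivious adversary fixes $x_0$ and $m$-strongly convex functions $f_1,\dots,f_T:\mathbb R^n\to[0,\infty)$. We write $v_t$ for the minimizer of $f_t$ and set $v_0=x_0$. The controller knows $x_0$ and $T\ge2$. Round $t$ proceeds as follows.

1. The function $f_t$ is revealed.
2. The controller applies an input $u$ on $[t-1,t]$ and reaches $x_t$.
3. It pays $f_t(x_t)+\frac12\int_{t-1}^t|u|^2$.

Using the cheapest input in each round gives the online optimization problem
$$\texttt{cost}(x)=\sum_{t=1}^Tf_t(x_t)+\tfrac12D(x_{t-1},x_t)^2.$$
Let $x^*$ be an offline optimum and $\mathrm{OPT}$ its cost. Let $\mathrm{CR}(T)$ be the infimum of all $K$ such that some randomized algorithm has $\mathbb E\,\texttt{cost}(ALG)\le K\cdot\mathrm{OPT}$ on every instance.

An algorithm with *window* $W$ also sees $f_{t+1},\dots,f_{t+W}$ in round $t$. *Tracking costs* are the costs $f_t(x)=\frac m2|x-v_t|^2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on the system and on the curvature bounds of the costs, never on $T$.

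## 3 Algorithms for nonholonomic switching costs

Following [1], we distinguish whether or not $v_t$ is known when the controller acts.

### 3.1 Case 1: exact prediction of $f_t$

Let $P(x)$ be the orthogonal projection onto $\Delta^1(x)^\perp$, the directions in which the system cannot move directly. Define
$$P_t=P(v_t),\qquad S_t=\sum_{s=1}^tP_{s-1}(v_s-v_{s-1}),\qquad Z_t(x)=S_t+P_t(x-v_t).$$
The vector $S_t$ is the accumulated sideways slip of the minimizers. We will show that every trajectory pays at least the *unsquared* movement of $Z_t(x_t)$, up to a constant. Since $Z_t$ is affine and known online, this gives a convex relaxation. A similar norm penalty on infeasible motion is used offline in successive convexification [25].

> **Algorithm 1: Slip chasing.** Start the convex function chasing algorithm of [11] at $z_0=0$. In round $t$:
> 1. Give it the function $\varphi_t(z)=\min_x\{f_t(x)+|Z_t(x)-z|\}$, and receive $z_t$.
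> 2. Move to $x_t=\arg\min_x\{f_t(x)+|Z_t(x)-z_t|\}$.

**Theorem 1.** *If the rank is constant and $r=2$, then Algorithm 1 has a constant competitive ratio.*

The proof is in Appendix B. The algorithm is deterministic, and the costs need not be smooth.

For other systems, the relevant question is how far apart two cheap and nearby trajectories can end. For sequences $a_{0:k}$ and $b_{0:k}$ with $a_0=b_0$, let
$$E(a,b)=\sum_{s=1}^kD(a_{s-1},a_s)^2+D(b_{s-1},b_s)^2+|a_s-b_s|^2.$$
The *splice ratio* of the system is
$$\kappa(T)=\sup\Big\{\frac{D(a_k,b_k)^2}{E(a,b)}:\ k\le T,\ E(a,b)>0\Big\}.$$

The next algorithm keeps a tree of candidate trajectories and moves between its branches. Let $\mathrm{OPT}_t$ be the optimal cost of the first $t$ rounds.

> **Algorithm 2: Perturbed leader on a tree.** Stay at $x_0$ while $\mathrm{OPT}_t=0$. Otherwise let $\omega$ be the least number $2^i\ge\mathrm{OPT}_t$ with $i\in\mathbb Z$, and let $H=6\omega$. Maintain the following tree, rebuilding it whenever $\omega$ changes.
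> 1. Cover the $D$-ball of radius $\sqrt{2T\omega}$ about $x_0$ by $N=T^{O(1)}$ closed $D$-balls of radius $\frac12\sqrt{\omega/T}$.
> 2. Layer $0$ is $\{x_0\}$. Layer $s$ contains one minimizer of $f_s$ in each ball. An edge from $y'$ in layer $s-1$ to $y$ in layer $s$ has weight $f_s(y)+\frac12D(y',y)^2$.
> 3. Keep a shortest-path tree from $x_0$. Delete the nodes whose weighted depth $\operatorname{dep}(y)$ exceeds $H$.
> 4. For $0\le j\le L=\lceil\log_2T\rceil$, let $h_j=2^{-j}H$. Call $(y',y)$ a *$j$-edge* if $(\operatorname{dep}(y'),\operatorname{dep}(y)]$ contains a multiple of $h_j$. For each such $j$, give the edge an independent toll $h_j(\Lambda-X)_+$, where $X$ is standard exponential and $\Lambda=\log(NT^2)$.
> 5. In round $t$, move to the node of layer $t$ whose path from the root has the least total toll. Break ties by a fixed order.

**Theorem 2.** *For every system, of constant rank or not,*
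$$\kappa(T-1)\lesssim\mathrm{CR}(T)\lesssim\kappa(T)\log^3T.$$
*Algorithm 2 attains the upper bound.*

The proof is in Appendix C. The tree problem is an instance of layered graph traversal [20, 21]. The bound for weighted trees in [22] is polynomial in the width, which is too large here, and the polylogarithmic bound of [23] is for unweighted trees. We use a multiscale form of Follow the Perturbed Leader [24] instead.

Evaluating $\kappa$ leads to our main result.

**Theorem 3 (Main result).** *The ratio $\mathrm{CR}(T)$ is bounded if and only if the rank is constant and $r=2$. Moreover:*

*(a) If the rank is constant and $r\ge3$, then*
$$T^{1-2/r}\lesssim\mathrm{CR}(T)\lesssim T^{1-2/r}\log^3T.$$
*The lower bound holds for every window $W\le T/2$, with costs $\frac{q_t}2|x-v_t|^2$ and $q_t\ge m$.*

*(b) Suppose that $r\ge3$ or that the rank is not constant. For all $K$ and $W$ there is $\eta>0$ such that, for all large $T$, every randomized algorithm with window $W$ has an instance with tracking costs on which*
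$$\mathbb E\,\texttt{cost}(ALG)\ge K\cdot\mathrm{OPT}+\eta T.$$

The proof is in Appendices D and E. To see where the exponent comes from, let the target make a trip of unit length in $1/\epsilon$ rounds. The offline controller can follow it with a small deviation and arrive displaced by $\epsilon$ in the hardest direction, at total cost $O(\epsilon)$. An online controller that learns of this displacement only after it has parked must pay $\epsilon^{2/r}$. These costs agree when $r=2$, and $\epsilon=1/T$ gives the ratio $T^{1-2/r}$. The upper bound says that the adversary cannot do substantially better.

### 3.2 Case 2: no prediction of $v_t$

Now assume, as in [1], that the costs are also $l$-smooth and that $v_t$ is revealed after round $t$. The estimation set of [1] may be all of $\mathbb R^n$.

The algorithm below copies the feasible part of the target's step, and then corrects a small error $e$ by about $|e|^2$. It is related to the move-towards-minimizer rule of [13]. When $r\ge3$, it postpones corrections until they are large enough to pay for. We write $\Phi_u$ for the time-one flow of (1) under a constant input $u$, and $G^+$ for the pseudoinverse.

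> **Algorithm 3: Lazy slip correction.** Set $\hat x_0=\bar x_0=x_0$. In round $t$:
> 1. Move to $x_t=\bar x_{t-1}$, and then observe $v_t$.
> 2. Set $e=\hat x_{t-1}-v_{t-1}-P_{t-1}(v_t-v_{t-1})$ and $\hat x_t=v_t+e/(1+|e|)$.
> 3. Set $u_t=G(\hat x_{t-1})^+(\hat x_t-\hat x_{t-1})$ and $y_t=\Phi_{u_t}(\bar x_{t-1})$.
> 4. If $|y_t-\hat x_t|\le1/T$, set $\bar x_t=y_t$. Otherwise *reset* $\bar x_t=\hat x_t$.

**Theorem 4.** *Suppose that the rank is constant and the costs are $m$-strongly convex and $l$-smooth.*

*(a) Algorithm 3 has competitive ratio $O(T^{1-2/r})$, which is constant for $r=2$.*

*(b) If $r\ge3$, every randomized algorithm has ratio $\Omega(T^{(r-2)/(2r-2)})$ on tracking costs, even if it sees $f_t$ and has a window $W\le\sqrt T$.*

*(c) Neither exponent can be improved as a function of $r$. For each $r\ge3$, one system in $\mathbb R^3$ admits the ratio $O(T^{(r-2)/(2r-2)})$, and another forces the ratio $\Omega(T^{1-2/r}/\log^2T)$.*

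The proof is in Appendix F. Together with Theorem 3(b), it shows that the same systems admit a constant ratio in both cases.

## 4 Application to competitive control

### 4.1 Wheeled vehicles

The unicycle has $g_1=(\cos\theta,\sin\theta,0)$ and $g_2=(0,0,1)$, so $r=2$. The standard model of a unicycle towing $j$ trailers has constant rank two. Its degree of nonholonomy is the Fibonacci number $F_{j+3}$, where $F_1=F_2=1$ [19]. The case $j=1$ is the kinematic car.

**Corollary 1.** *The unicycle admits a constant-competitive controller. With $j\ge1$ trailers, $\mathrm{CR}(T)=\tilde\Theta(T^{1-2/F_{j+3}})$. In particular, the optimal ratio is $\tilde\Theta(T^{1/3})$ for a car and $\tilde\Theta(T^{3/5})$ for a car with one trailer.*

### 4.2 Input memory and input disturbances

Structured memory on the inputs does not change these results as long as it is damped. Let $u_t$ be the input signal of round $t$, with $u_t=0$ for $t\le0$. Replace its energy by $\frac12\|u_t-\sum_{i=1}^pC_iu_{t-i}\|_{L^2}^2$, where $\alpha=\sum_i\|C_i\|<1$. By the triangle inequality, the total energy changes by a factor between $(1-\alpha)^2$ and $(1+\alpha)^2$.

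Input disturbances behave differently. The reduction in [1] absorbs them into the minimizers. This is impossible for every nonholonomic system, including the unicycle.

**Theorem 5.** *Let $r\ge2$ and $\bar w>0$. Consider $\dot x=G(x)(u+w)$, where $|w|\le\bar w$ and the whole signal $w$ is announced in advance. Every randomized algorithm with window $W\le T/4$ has ratio $\Omega(T/(W+1))$ on tracking costs. The constant may depend on $\bar w$.*

The proof is in Appendix E.

## 5 Concluding remarks

For driftless systems, controllability is not sufficient for competitive control, and a stabilizable linearization is not necessary. The boundary lies between brackets of length two and three.

Several questions remain. We do not know whether the logarithms or the randomization in Theorem 3(a) can be removed. For smooth costs, the exponent depends on more than $r$, and we have not identified the invariant that determines it. The most important next step is a classification of nonlinear systems with drift.

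## Broader Impact

This work is theoretical. It indicates which kinematic robot models can have worst-case tracking guarantees. It assumes exact models and no obstacles or safety constraints, so it does not certify a physical system.

# Appendices

## A Preliminaries

We use four classical facts. Periodicity makes the constants in the first three uniform.

**(G1)** [17, §§1–2] The function $D$ is a metric, minimizing inputs exist, and
$$|x-y|\lesssim D(x,y)\lesssim|x-y|+|x-y|^{1/r}.$$

**(G2)** [18] Let $\gamma:[0,1]\to\mathbb R^n$ satisfy $\dot\gamma=\sum_{|I|\le r}c_I(t)g_I(\gamma)$, where $|c_I|\lesssim\delta^{|I|}$ and $\delta\le1$. Then $D(\gamma(0),\gamma(1))\lesssim\delta$.

**(G3)** Every $D$-ball is covered by $O(1)$ balls of half its radius. For small radii this follows from volume doubling [18], and for other radii from (G1).

**(G4)** [17, §3] Each point $z$ has *privileged coordinates* $\chi_1,\dots,\chi_n$. These are smooth local coordinates vanishing at $z$, with integer weights $1\le\nu_i\le r$. The space $\Delta^j(z)$ is the common kernel of the $d\chi_i(z)$ with $\nu_i>j$. For $x$ near $z$ and $s\le\nu_i$,
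$$D(z,x)\asymp\max_i|\chi_i(x)|^{1/\nu_i},\qquad(g_{i_1}\cdots g_{i_s}\chi_i)(x)=O\big(D(z,x)^{\nu_i-s}\big).$$

In the rest of this appendix the rank is constant. Then $P$ and $G^+$ are smooth and periodic, hence bounded and Lipschitz. Define
$$\mu(x,y)=|y-x|^2+|P(x)(y-x)|.$$

**Lemma 1.** $\mu(x,y)\lesssim D(x,y)^2\lesssim\mu(x,y)+\mu(x,y)^{2/r}$.

*Proof.* Let $\gamma$ be a minimizing trajectory from $x$ to $y$. Since $P(x)G(x)=0$,
$$|P(x)(y-x)|\le\int_0^1|(G(\gamma)-G(x))u|\lesssim\Big(\int_0^1|u|\Big)^2\le D(x,y)^2.$$
Together with (G1), this gives the first bound.

If $\mu\ge1$, the second bound follows from (G1). Otherwise take $u=G(x)^+(y-x)$. Then $|u|\lesssim\sqrt\mu$, and $\Phi_u(x)=x+G(x)u+O(|u|^2)$ is within $O(\mu)$ of $y$. Hence $D(x,y)\le|u|+O(\mu^{1/r})$. ∎

For a sequence $x$ starting at $x_0$, define
$$R(x)=\sum_tf_t(x_t)+\mu(x_{t-1},x_t),\qquad J(x)=\sum_tf_t(x_t)+|Z_t(x_t)-Z_{t-1}(x_{t-1})|.$$
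Let $V=\sum_t|v_t-v_{t-1}|^2$.

**Lemma 2.** *For every such sequence, $R(x)\asymp J(x)+V$. In particular, $J(x^*)+V\lesssim\mathrm{OPT}$.*

*Proof.* Let $e_t=x_t-v_t$. Then $e_0=0$ and $\sum_t|e_t|^2\le\frac2m\sum_tf_t(x_t)$. Direct substitution gives
$$Z_t(x_t)-Z_{t-1}(x_{t-1})-P(x_{t-1})(x_t-x_{t-1})=(P_{t-1}-P(x_{t-1}))(x_t-x_{t-1})+(P_t-P_{t-1})e_t.$$
The right side has norm $\lesssim|e_{t-1}|^2+|e_t|^2+|x_t-x_{t-1}|^2+|v_t-v_{t-1}|^2$. Also, $|x_t-x_{t-1}|$ and $|v_t-v_{t-1}|$ differ by at most $|e_{t-1}|+|e_t|$. Summing over $t$ proves both inequalities. Finally, $R(x^*)\lesssim\mathrm{OPT}$ by Lemma 1. ∎

## B Proof of Theorem 1

Sellke [11, Theorem 1.1] gives a deterministic online algorithm with the following guarantee. For convex $\varphi_t:\mathbb R^n\to[0,\infty)$, its cost $\sum_t\varphi_t(z_t)+|z_t-z_{t-1}|$ is at most $n+1$ times that of any sequence with the same starting point.

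Our $\varphi_t$ is convex because $Z_t$ is affine. The sequence $Z_t(x_t^*)$ starts at $0$ and has chasing cost at most $J(x^*)$. By the triangle inequality, the output $x$ of Algorithm 1 satisfies
$$J(x)\le\sum_tf_t(x_t)+2|Z_t(x_t)-z_t|+|z_t-z_{t-1}|\le2(n+1)J(x^*).$$
For $r=2$, Lemmas 1 and 2 give
$$\texttt{cost}(x)\lesssim R(x)\lesssim J(x)+V\lesssim J(x^*)+V\lesssim\mathrm{OPT}.\qquad∎$$

## C Proof of Theorem 2

We first bound the distance travelled in the tree, and then convert it into cost.

**Lemma 3.** *Fix a tree with at most $T$ layers below the root, at most $N$ nodes per layer, and all depths at most $H$. The nodes $y_t$ selected by steps 4 and 5 of Algorithm 2 satisfy*
$$\mathbb E\sum_t\operatorname{dist}(y_{t-1},y_t)\lesssim H\log^2T\,\log(NT).$$

*Proof.* Let $\psi_t$ be the total toll of $y_t$. Tolls are nonnegative, so $\psi_t$ is nondecreasing. A root path has at most $2^j$ $j$-edges, so $\psi_t\le(L+1)H\Lambda$.

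Let $\mathcal E_{t,j}$ be the event that the path to $y_{t-1}$ has a $j$-edge and that its last $j$-edge is not on the path to $y_t$. We claim that
$$h_j\Pr(\mathcal E_{t,j})\le h_j/T+\mathbb E[\psi_t-\psi_{t-1}].\tag{2}$$

Fix a $j$-edge $e$ that ends in a layer at most $t-1$. Condition on all tolls except the level-$j$ toll $\tau$ of $e$. For $s\in\{t-1,t\}$, write
$$\psi_s=\min\{A_s+\tau,\ B_s\},$$
where the two terms minimize over paths that use $e$ and paths that avoid it. An empty minimum is $\infty$. We have $A_t\ge A_{t-1}$ and $B_t\ge B_{t-1}$.

The preferred node below $e$ in layer $t-1$ does not depend on $\tau$. The edge $e$ can cause $\mathcal E_{t,j}$ only if this node exists, $e$ is its last $j$-edge, and $B_{t-1}<\infty$. Assume these conditions, and put $\theta=B_{t-1}-A_{t-1}$ and $\beta=A_t-A_{t-1}$. Then:

- If $e$ causes $\mathcal E_{t,j}$, then $\theta-\beta\le\tau\le\theta$.
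- If $\tau<\theta$, then $e$ is the last $j$-edge of $y_{t-1}$, and $\psi_t-\psi_{t-1}\ge\min\{\beta,\theta-\tau\}$.

The distribution function of $\tau$ is $F(s)=e^{s/h_j-\Lambda}$ on $[0,h_j\Lambda]$. Apart from an atom of mass $e^{-\Lambda}$ at zero, $\tau$ has density at most $F/h_j$. Therefore
$$h_j\Pr(\theta-\beta\le\tau\le\theta)\le h_je^{-\Lambda}+\int_{\theta-\beta}^\theta F=h_je^{-\Lambda}+\mathbb E\big[\mathbf 1_{\tau<\theta}\min\{\beta,\theta-\tau\}\big].$$
Remove the conditioning and sum over the at most $NT$ edges. The events that $e$ is the last $j$-edge of $y_{t-1}$ are disjoint, so (2) follows.

Let $\varrho_t\le H$ be the distance from $y_{t-1}$ to its lowest common ancestor with $y_t$. If $\varrho_t\ge h_j$, this segment contains a $j$-edge, so $\mathcal E_{t,j}$ occurs. Hence $\varrho_t\le h_L+2\sum_jh_j\mathbf 1_{\mathcal E_{t,j}}$, and (2) gives
$$\mathbb E\sum_t\varrho_t\le5H+2(L+1)^2H\Lambda.$$
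Finally, $\operatorname{dist}(y_{t-1},y_t)=2\varrho_t+\operatorname{dep}(y_t)-\operatorname{dep}(y_{t-1})$, and the depths telescope. ∎

**Upper bound.** The cover in step 1 exists by (G3). Suppose $\mathrm{OPT}_t\le\omega$. By Cauchy–Schwarz, an optimal prefix stays in the covered ball. Replace each of its points by the node chosen in a small ball that contains it. Hitting costs do not increase, and each step grows by at most $2\sqrt{\omega/T}$. The new path costs at most $2\omega+4\omega=H$, so layer $t$ is nonempty.

Any two points satisfy $|a-b|^2\le\frac4m(f_s(a)+f_s(b))$. Hence, for two paths with a common start that cover the same rounds, $E$ is at most a constant times the sum of their costs.

Let $a$ be in layer $t-1$, let $b$ be in layer $t$, and let $b'$ be the parent of $b$. Apply this observation to the paths from the lowest common ancestor of $a$ and $b'$. Since $\kappa(T)\ge\kappa(1)\gtrsim1$,
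$$f_t(b)+\tfrac12D(a,b)^2\le f_t(b)+D(b',b)^2+D(a,b')^2\lesssim\kappa(T)\operatorname{dist}(a,b).$$

In the first round that uses a given $\omega$, the current state and $b'$ both end paths from $x_0$ of cost at most $6\omega$. The same argument bounds the cost of that round by $O(\kappa(T)\omega)$. The trees do not depend on the tolls, so Lemma 3 bounds the expected cost of the other rounds that use $\omega$ by $O(\kappa(T)\omega\log^3T)$. The values of $\omega$ sum to at most $4\,\mathrm{OPT}$.

**Lower bound.** Take $a,b$ of length $k\le T-1$ with $D_0=D(a_k,b_k)>0$. Start at $a_0$ and present tracking costs with targets $a_1,\dots,a_k$. In all later rounds present $\frac q2|x-\hat z|^2$, where $\hat z$ is uniform on $\{a_k,b_k\}$. Following $a$ or $b$ shows that $\mathrm{OPT}\lesssim E(a,b)$.

With probability at least $1/2$, we have $D(x_k,\hat z)\ge D_0/2$. In that event, either $D(x_k,x_{k+1})\ge D_0/4$ or $D(x_{k+1},\hat z)\ge D_0/4$. By (G1), both alternatives cost at least $D_0^2/32$ once $q$ is large. The ratio is therefore $\gtrsim D_0^2/E(a,b)$. ∎

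## D The splice ratio under constant rank

The difficulty is that the bound must hold at every scale and near singular points of the bracket structure. We deform one trajectory into the other and expand the velocity of the endpoint in brackets.

**Lemma 4.** *If the rank is constant, then $\kappa(T)\lesssim T^{1-2/r}$.*

*Proof.* Fix $a_{0:k}$ and $b_{0:k}$, and write $E=E(a,b)$.

*Case $kE>1$.* Apply Lemmas 1 and 2 to the tracking costs with $v_s=a_s$. They give
$$|Z_k(b_k)|\le J(b)\lesssim E,\qquad|S_k|\le\sum_s\mu(a_{s-1},a_s)\lesssim E.$$
Since $P(a_k)(b_k-a_k)=Z_k(b_k)-S_k$, we get $\mu(a_k,b_k)\lesssim E$. By Lemma 1,
$$D(a_k,b_k)^2\lesssim E+E^{2/r}\le2k^{1-2/r}E.$$

*Case $kE\le1$.* Put $\ell=\sqrt{kE}\le1$. Extend $a$ and $b$ to trajectories on $[0,k]$ using minimizing inputs. Let $h=b-a$ and $\alpha^\theta=a+\theta h$ for $\theta\in[0,1]$. Then $\int|h|^2\lesssim E$ and $\int|\dot\alpha^\theta|^2\lesssim E$, so
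$$\int_0^k|\dot\alpha^\theta|\lesssim\ell,\qquad\int_0^k|\dot\alpha^\theta||h|\lesssim E,\qquad|h(k)|\le\sqrt E.\tag{3}$$

Let $Y_1,\dots,Y_n$ be the columns of $GG^+$. By the Leibniz rule and the Jacobi identity, each bracket $Y_I$ is a combination of the $g_{I'}$ with $|I'|\le|I|$, with bounded coefficients. Define $x^\theta$ by
$$\dot x^\theta=\sum_i\dot\alpha_i^\theta\,Y_i(x^\theta),\qquad x^\theta(0)=a_0.$$
Every trajectory $\gamma$ of (1) satisfies $\dot\gamma=GG^+(\gamma)\dot\gamma$. By uniqueness, $x^0=a$ and $x^1=b$. Thus $\theta\mapsto x^\theta(k)$ joins $a_k$ to $b_k$.

We now compute the velocity of this curve, omitting the superscript $\theta$. Write $Y'$ for a Jacobian, so that $[X,Y]=Y'X-X'Y$. Put $\zeta=\partial_\theta x-\sum_jh_jY_j(x)$. Differentiation gives $\zeta(0)=0$ and
$$\dot\zeta=\sum_i\dot\alpha_iY_i'(x)\zeta+\sum_{i,j}\dot\alpha_ih_j[Y_j,Y_i](x).$$
Let $M(t)$ be the transition matrix of the homogeneous equation from time $t$ to time $k$. It is bounded, by (3) and Gronwall's inequality. We have
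$$\zeta(k)=\sum_{i,j}\int_0^k\dot\alpha_ih_j\,M(t)[Y_j,Y_i](x(t))\,dt.$$

For any smooth field $X$, differentiating $M(t)X(x(t))$ gives
$$M(t)X(x(t))=X(x(k))-\sum_i\int_t^k\dot\alpha_i(s)\,M(s)[Y_i,X](x(s))\,ds.$$
Apply this identity $r-2$ times. Each integration contributes a factor $O(\ell)$. By (3), with all fields evaluated at $x(k)$,
$$\partial_\theta x(k)=\sum_jO(\sqrt E)\,Y_j+\sum_{2\le|I|<r}O(E\ell^{|I|-2})\,Y_I+O(E\ell^{r-2}).$$

Set $\delta=k^{1/2-1/r}\sqrt E$. Then $\sqrt E\le\delta\le1$, and for $2\le j\le r$,
$$E\ell^{j-2}=E^{j/2}k^{j/2-1}\le\delta^j.$$
The brackets of length at most $r$ span $\mathbb R^n$ uniformly, so the remainder is a combination of them with coefficients $O(\delta^r)$. Hence $\partial_\theta x(k)=\sum_{|I|\le r}O(\delta^{|I|})\,g_I$. By (G2),
$$D(a_k,b_k)^2\lesssim\delta^2=k^{1-2/r}E.\qquad∎$$

## E Lower bounds and proofs of Theorems 3 and 5

We show that an offset is cheap to create during a trip and expensive to remove after parking. Below, $z$ is a fixed point and $\epsilon$ is small.

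We call $z'$ an *$\epsilon$-offset of order $j$* if $|z'-z|\lesssim\epsilon$ and one of the following holds:

- $j=2$ and $|P(z)(z'-z)|\gtrsim\epsilon$.
- $j=r\ge3$, the rank is constant, and $|\chi(z')|\gtrsim\epsilon$ for a privileged coordinate $\chi$ of weight $r$ at $z$.

**Lemma 5.** *In each case below there is a point $z$, and there are sequences $a,b$ with a common start, such that $a$ ends at $z$ and $b$ ends at an $\epsilon$-offset $z'$.*

*(i) Let $j=2$, or let $j=r\ge3$ and the rank be constant. For every $k\ge1$, the offset has order $j$, the length is $k+1$, and $E(a,b)\lesssim1/k+k\epsilon^2$.*

*(ii) Let the rank be nonconstant. For every $\ell\in(0,1]$ and all $\epsilon<\epsilon_0(\ell)$, the offset has order $2$ and $E(a,b)\lesssim\ell\epsilon$. The point $z$ and all implied constants are independent of $\ell$.*

*Proof.* Let an input $\bar u$ on $[0,1]$ have flow $\Psi$ with $\Psi(y)=z$, and let $\xi\in\mathbb R^d$. Start both sequences at $y$. In the first round, $a$ rests and $b$ applies the input $\epsilon\xi$. Both then apply $\bar u$, slowed down to last $k$ rounds. The endpoints do not depend on $k$. They are $z$ and
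$$z'=z+\epsilon\sigma+O(\epsilon^2),\qquad\sigma=\Psi'(y)G(y)\xi.$$
For small $\epsilon$, Gronwall's inequality gives
$$E(a,b)\le\epsilon^2|\xi|^2+2\|\bar u\|_{L^2}^2/k+Ck\epsilon^2,\tag{4}$$
where $C$ depends only on the system and on bounds for $\|\bar u\|_{L^2}$ and $|G(y)\xi|$.

(i) Choose $z$ with $\Delta^{j-1}(z)\ne\mathbb R^n$. As in the orbit theorem [26], consider the vectors
$$\big((e^{t_1g_{i_1}})_*\cdots(e^{t_sg_{i_s}})_*g_i\big)(z).$$
If all of them lay in $\Delta^{j-1}(z)$, then differentiating in $t_1,\dots,t_s$ at zero would put every bracket there. This contradicts Chow's condition. So some piecewise constant $\bar u$ and some $\xi$ give $\sigma\notin\Delta^{j-1}(z)$. Fix them and use (G4) and (4).

(ii) The rank is lower semicontinuous and not locally constant. Hence some $z$ is a limit of points of strictly larger rank. Take such a point $y$ with $D(y,z)\le\ell$, and a minimizing input $\bar u$.

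The space $\Psi'(y)\Delta^1(y)$ has larger dimension than $\Delta^1(z)$. We can therefore choose $\xi$ so that $\sigma$ is a unit vector orthogonal to $\Delta^1(z)$. By Gronwall's inequality, $|G(y)\xi|\lesssim1$ uniformly in $\ell$. Take $k=\lceil\ell/\epsilon\rceil$ in (4) and let $\epsilon$ be small. ∎

**Lemma 6.** *Let $\gamma$ be a trajectory of (1) on an interval of length at least $1$, and let $\omega=\int(|u|^2+|\gamma-z|^2)$.*

*(a) The vector $P(z)\gamma$ varies by $O(\omega)$.*

*(b) Suppose that the rank is constant, $\delta$ is small, $\omega\le\delta^2$, and $D(z,\gamma(t_0))\le\delta$ for some $t_0$. Then each privileged coordinate $\chi_i(\gamma)$ varies by $O(\delta^{\nu_i-1}\sqrt\omega)$.*

*The constants do not depend on the length of the interval.*

*Proof.* Part (a) follows from $|P(z)G(\gamma)u|\lesssim|\gamma-z||u|$.

For (b), first note that $\sup|\gamma-z|\lesssim\sqrt\omega$. Indeed, each unit interval contains a time with $|\gamma-z|^2\le\omega$, and $\gamma$ moves by $O(\sqrt\omega)$ within that interval. This settles the coordinates of weight $1$.

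For a coordinate $\chi$ of weight $\nu\ge2$, define the row vector $\beta=d\chi\,GG^+$. Then $\frac d{dt}\chi(\gamma)=\beta(\gamma)\dot\gamma$, and so
$$\frac d{dt}\big[\chi(\gamma)-\beta(\gamma)(\gamma-z)\big]=-\sum_iu_i\,(g_i\beta)(\gamma)\,(\gamma-z).$$
By (G4), $\beta=O(D(z,\cdot)^{\nu-1})$ and $g_i\beta=O(D(z,\cdot)^{\nu-2})$.

Let $A>1$ be a constant. Consider the maximal interval around $t_0$ on which $D(z,\gamma)\le A\delta$. On it, $\chi(\gamma)$ varies by
$$O\big((A\delta)^{\nu-1}\sqrt\omega+(A\delta)^{\nu-2}\omega\big)=O\big((A\delta)^{\nu-1}\sqrt\omega\big).$$
It follows that $|\chi_i(\gamma)|\lesssim A^{\nu_i-1}\delta^{\nu_i}$ for all $i$. By (G4), $D(z,\gamma)\le CA^{1-1/r}\delta$, with $C$ independent of $A$.

Fix $A$ so large that $CA^{1-1/r}<A$. By continuity, the maximal interval is then the whole interval, which proves (b). ∎

**Lemma 7.** *There is $c_0\in(0,\frac12]$ with the following property. Let $z'$ be an $\epsilon$-offset of order $j$, let $q\ge m$, and let $1\le N\le c_0\epsilon^{2/j-2}$. Suppose that an instance contains $W$ rounds with cost $\frac m2|x-z|^2$, followed by $N$ rounds with cost $\frac q2|x-\hat z|^2$. Here $\hat z$ is uniform on $\{z,z'\}$ and independent of all earlier costs. Then every algorithm with window $W$ pays*
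$$\gtrsim\min\{\epsilon^{2/j},\ qN\epsilon^2\}$$
*in expectation during these rounds.*

*Proof.* The state at the start of these rounds is independent of $\hat z$. Fix that state. Call a value of $\hat z$ *cheap* if some trajectory from it pays at most $c\min\{\epsilon^{2/j},qN\epsilon^2\}$. It suffices to show that, for small constants $c$ and $c_0$, the two values are not both cheap.

Suppose they are. Each of the two trajectories comes within $\sqrt{2c}\,\epsilon$ of its own target. In every round,
$$\int_{t-1}^t|\gamma-z|^2\lesssim|x_t-z|^2+\int_{t-1}^t|u|^2.$$
So each trajectory has $\omega\lesssim c\epsilon^{2/j}+N\epsilon^2\le(c+c_0)\epsilon^{2/j}$. We now use that they start at the same point.

If $j=2$, Lemma 6(a) gives $|P(z)(z'-z)|\lesssim(\sqrt c+c_0)\epsilon$.

If $j=r\ge3$, then by (G1) both trajectories pass within $D$-distance $\delta=C\epsilon^{1/r}$ of $z$. Lemma 6(b) gives $|\chi(z')|\lesssim\sqrt{c+c_0}\,\epsilon$.

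For small $c$ and $c_0$, either bound contradicts the definition of an offset. ∎

**The basic instance.** Start at $a_0$. Present tracking costs along the sequence $a$ of Lemma 5, and then the rounds of Lemma 7. If rounds remain, repeat the last cost. The offline controller follows $a$ or $b$ and then rests, so for either value of $\hat z$,
$$\mathrm{OPT}\lesssim E(a,b)+W\epsilon^2.\tag{5}$$
In each lower bound we may assume that $T$ is large.

**Proof of Theorem 3(a).** The upper bound follows from Theorem 2 and Lemma 4.

For the lower bound, take $j=r$, $\epsilon=1/T$, $k=\lfloor T/4\rfloor$, $N=1$ and $q=mT^2$. By (5), $\mathrm{OPT}\lesssim1/T$. By Lemma 7, the algorithm pays $\gtrsim T^{-2/r}$ in expectation. ∎

**Proof of Theorem 3(b).** Take $q=m$ and $N=\lfloor c_0\epsilon^{2/j-2}\rfloor$, so that the algorithm pays $\gtrsim\epsilon^{2/j}$. There are two cases.

- If the rank is constant and $r\ge3$, take $j=r$ and $k=\lceil1/\epsilon\rceil$. The offline cost is $O(\epsilon+W\epsilon^2)$.
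- If the rank is not constant, take $j=2$ and use Lemma 5(ii). The offline cost is $O(\ell\epsilon+W\epsilon^2)$.

In both cases we can fix the parameters so that the ratio of these bounds is as large as we wish.

Now append the targets $a_k,\dots,a_0$. The offline controller returns to $a_0$ by retracing $a$ or $b$, at extra cost $O(E(a,b))$. Repeat this phase with independent choices of $\hat z$, and use the target $a_0$ in leftover rounds.

Lemma 7 applies to each phase, wherever the algorithm starts it. For suitable parameters, each phase therefore adds a fixed positive amount to the expectation of $\texttt{cost}(ALG)-K\cdot\mathrm{OPT}$. There are $\Omega(T)$ phases, which proves (b). Together with Theorem 1, this also proves the first sentence of Theorem 3. ∎

**Proof of Theorem 5.** Use Lemma 5(i) with $j=2$. Take a constant $k$ so large that the slowed input is bounded by $\bar w$. Let $w$ equal this input during the trip and vanish at all other times. It does not depend on $\hat z$.

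The offline controller now travels for free, so $\mathrm{OPT}\lesssim(W+1)\epsilon^2$. Take $\epsilon=1/T$, $q=m$ and $N=\lfloor c_0T\rfloor$. No disturbance acts after the trip, so Lemma 7 shows that the algorithm pays $\gtrsim\epsilon$. ∎

## F Proof of Theorem 4

**Part (a).** We first show that $R(\hat x)\lesssim\mathrm{OPT}$, and then bound the cost of following $\hat x$ lazily.

Let $\hat e_t=\hat x_t-v_t$, $z_t=S_t+\hat e_t$ and $z_t^*=Z_t(x_t^*)$. In step 2 we have $e=z_{t-1}-S_t$. Thus $z_t$ is obtained by moving $z_{t-1}$ straight toward $S_t$, from distance $s=|e|$ to distance $s'=s/(1+s)$. The length of the move is $M_t=s^2/(1+s)\ge|\hat e_t|^2$.

With $s_*=|z_t^*-S_t|\le|x_t^*-v_t|$, we claim that
$$|z_t-z_t^*|-|z_{t-1}-z_t^*|\le-M_t/3+24s_*^2.\tag{6}$$
There are three cases.

- Suppose $s_*\le s'/2$. At distance $\varrho\ge s'$ from $S_t$, the distance to $z_t^*$ falls at rate at least $(\varrho-s_*)/(\varrho+s_*)\ge1/3$.
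- Suppose $s_*>s'/2$ and $s\le1$. Then $M_t\le s^2\le16s_*^2$, and the left side is at most $M_t$.
- Suppose $s_*>s'/2$ and $s>1$. Then $s_*>1/4$, and the left side is at most $-M_t+2s_*\le-M_t+8s_*^2$.

Summing (6) and using $z_0=z_0^*=0$ gives $\sum_t|\hat e_t|^2\le\sum_tM_t\lesssim J(x^*)$.

Next, we have
$$|\hat x_t-\hat x_{t-1}|\le|v_t-v_{t-1}|+|\hat e_t|+|\hat e_{t-1}|,\qquad P_{t-1}(\hat x_t-\hat x_{t-1})=P_{t-1}(z_t-z_{t-1}).$$
Since $P$ is Lipschitz, the quantity $\mu_t=\mu(\hat x_{t-1},\hat x_t)$ satisfies
$$\mu_t\lesssim M_t+|v_t-v_{t-1}|^2+|\hat e_t|^2+|\hat e_{t-1}|^2.$$
By Lemma 2, $\sum_t(\mu_t+|\hat e_t|^2)\lesssim\mathrm{OPT}$.

Now let $\sigma_t=|\bar x_t-\hat x_t|\le1/T$ and $\sigma_t'=|y_t-\hat x_t|$. We have $|u_t|^2\lesssim\mu_t$ and $|u_t|\le1/T+T|u_t|^2$. The expansion $\Phi_u(x)=x+G(x)u+O(|u|^2)$ therefore gives
$$\sigma_t'\le\sigma_{t-1}+C|u_t|\sigma_{t-1}+C\mu_t\le(1+C/T)\sigma_{t-1}+C'\mu_t.$$
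Thus $\sigma_t'$ is at most a constant times the sum of the $\mu_s$ since the last reset. In particular,
$$\sum_t\sigma_t^2\le\frac1T\sum_t\sigma_t\lesssim\mathrm{OPT}.$$

The moves from $\bar x_{t-1}$ to $y_t$ cost at most $\sum_t|u_t|^2\lesssim\mathrm{OPT}$. At a reset, $\sigma_t'>1/T$, and also $\sigma_t'\le\sigma_{t-1}+O(\sqrt{\mu_t})$ because $G$ is bounded. By (G1),
$$D(y_t,\hat x_t)^2\lesssim(\sigma_t')^2+(\sigma_t')^{2/r}\lesssim\sigma_{t-1}^2+\mu_t+T^{1-2/r}\sigma_t'.$$
Different resets are charged to disjoint sets of rounds. Their total cost is therefore $O(T^{1-2/r}\,\mathrm{OPT})$.

Finally, smoothness gives
$$f_t(\bar x_{t-1})\le f_t(v_t)+\tfrac{3l}2\big(\sigma_{t-1}^2+|\hat e_{t-1}|^2+|v_t-v_{t-1}|^2\big),$$
which sums to $O(\mathrm{OPT})$. ∎

**Part (b).** Use the basic instance of Appendix E with
$$j=r,\qquad q=m,\qquad\epsilon=T^{-r/(2r-2)},\qquad k=\lceil1/\epsilon\rceil,\qquad N=\lfloor c_0T\rfloor.$$
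It fits in $T$ rounds because $1/\epsilon\le T^{3/4}$. Since $W\le1/\epsilon$, (5) gives $\mathrm{OPT}\lesssim\epsilon$. The algorithm pays $\gtrsim\epsilon^{2/r}$, and $\epsilon^{2/r-1}=T^{(r-2)/(2r-2)}$. ∎

**Part (c).** For $\lambda\in\{0,1\}$, consider the system of constant rank
$$\dot s_1=u_1,\qquad\dot s_2=u_2,\qquad\dot s_3=u_1\big(\sin^{r-1}s_2+\lambda\sin s_3\big).$$
A bracket of length $2\le j\le r$ is a multiple of $\partial_3$ with coefficient $O(|\sin s_2|^{r-j})$. Repeated brackets with $g_2=\partial_2$ produce the derivatives of $\sin^{r-1}$, and at every point one of the first $r-1$ derivatives is nonzero. So the degree of nonholonomy is $r$.

*The case $\lambda=0$.* Modify Algorithm 3 in two ways. Let $u_t$ be the first two coordinates of $\hat x_t-\hat x_{t-1}$, and use the threshold $\epsilon=T^{-r/(2r-2)}$ in step 4.

The vector $\hat x_t-\hat x_{t-1}-G(\hat x_{t-1})u_t$ is parallel to $\partial_3$. It has norm $O(\mu_t)$, because $|P\partial_3|\gtrsim1$. The error $\bar x_t-\hat x_t$ is also parallel to $\partial_3$, and the flows commute with translations in that direction. Hence $\sigma_t'\le\sigma_{t-1}+C\mu_t$. The accounting in part (a) now gives the ratio
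$$O(1+T\epsilon+\epsilon^{2/r-1})=O(T^{(r-2)/(2r-2)}).$$

*The case $\lambda=1$.* Apply the construction of Lemma 5(i) at $z=0$, with $j=r$, $\epsilon=1/T$ and $k=\lfloor T/4\rfloor$. The third coordinate of $z'$ has size $\asymp\epsilon$. Add one round in which $a$ rests and $b$ cancels its first two coordinates. This costs $O(\epsilon^2)$ and changes the third coordinate by $O(\epsilon^2)$. So we may take $z'=(0,0,\epsilon')$ with $|\epsilon'|\asymp\epsilon$.

Present tracking costs along $a$, and choose $\hat z$ uniformly from $\{0,z'\}$. For all $N\asymp T$ remaining rounds, let the target follow the trajectory from $\hat z$ with input $(\ell/N,0)$, where $\ell=\log(1/|\epsilon'|)$. Then $\mathrm{OPT}\lesssim(\log^2T)/T$.

The function $Q=e^{-s_1}\tan(s_3/2)$ satisfies
$$\dot Q=\frac{e^{-s_1}\,u_1\sin^{r-1}s_2}{2\cos^2(s_3/2)}.$$
It is therefore constant along each target path, and its two values differ by $\asymp\epsilon$. Both paths have $s_1\ge0$, $s_2=0$ and $|s_3|\le1$.

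Suppose that the algorithm pays a small amount $\omega$ in these $N$ rounds. Then it stays in the region $s_1\ge-1$, $|s_3|\le2$. Also, both $\int s_2^2$ and $\sup s_2^2$ are $O(\omega)$. Its value of $Q$ thus changes by
$$O\Big(\int|u_1||s_2|^{r-1}\Big)=O(\omega^{r/2}).$$
At the last round, this value is within $O(e^{-\ell}\sqrt\omega)=O(\epsilon\sqrt\omega)$ of the target's value.

The algorithm's initial value of $Q$ does not depend on $\hat z$. So for at least one choice of $\hat z$ we must have $\omega\gtrsim\epsilon^{2/r}$. The ratio is therefore $\Omega(T^{1-2/r}/\log^2T)$. ∎
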